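\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{bm,amsmath,amsthm,amssymb}
\usepackage[authoryear,sort,comma,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\Gate}{\mathrm{Gate}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{Approximation rates for conditional probability density functions in Lebesgue spaces via nested mixture of experts models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of mixture of experts (MoE) models is nested if each model is obtained from its predecessor by adding one gate, without changing the parameters of the earlier gates. We determine the best exponent at which such a sequence can approximate H\"older conditional densities in $\mathcal{L}_p$, for every $p\in[1,\infty]$. For soft-max gates, Lipschitz targets and $d\ge2$ inputs, the rate with $K$ gates is the usual $K^{-1/d}$ when $p\le d^{2}+1$, and it slows to $K^{-1/(d+1)-1/(p+d-1)}$ for larger $p$. These rates are attained by gates that are fixed before the target is known. Up to a logarithmic factor they cannot be improved, even if the gates are designed for the target and all experts are refitted at every step. Nesting causes no loss for univariate inputs, or for Gaussian gates with unequal covariances.
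\end{abstract}

\section{Introduction}

Mixture of experts (MoE) models \citep{Jacobs1991} describe a conditional probability density function (PDF) as an average of simpler densities, with weights that depend on the input. Let $\X=[0,1]^{d}$, let $\Y\subset\R^{q}$ be compact, and put $\mathbb{Z}=\X\times\Y$. We write $\lambda$ for Lebesgue measure, $\norm{\cdot}$ for the Euclidean norm, and $[K]=\{1,\dots,K\}$. For $p\in(0,\infty]$, $\norm{\cdot}_{p}$ is the $\mathcal{L}_{p}$ norm (a quasi-norm if $p<1$) on $\X$ or $\mathbb{Z}$. Any other domain is shown as a second subscript. Our targets belong to the class $\mathcal{F}$ of continuous functions $f:\mathbb{Z}\to[0,\infty)$ with $\int_{\Y}f(\y|\x)\,\mathrm{d}\lambda(\y)=1$ for all $\x$, or to its H\"older subclasses
\[
\mathcal{F}^{\alpha}=\left\{ f\in\mathcal{F}:\left|f(\y|\x)-f(\y|\tilde{\x})\right|\le\norm{\x-\tilde{\x}}^{\alpha}\text{ for all }\x,\tilde{\x},\y\right\} ,\qquad\alpha\in(0,1].
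\]

\citet{Nguyen2021} proved that each $f\in\mathcal{F}$ is the $\mathcal{L}_{p}$ limit, for $1\le p<\infty$, of a sequence of soft-max gated MoE models, and an almost uniform limit when $d=1$. Their gates approximate the indicators of the cubes of a grid. To each gate they attach a finite location-scale mixture, that is, a member of
\[
\mathcal{H}^{\psi}=\left\{ \sum_{i=1}^{n}\frac{c_{i}}{\sigma_{i}^{q}}\,\psi\left(\frac{\cdot-\bm{\mu}_{i}}{\sigma_{i}}\right):n\in\mathbb{N},\ c_{i}>0,\ \sum_{i=1}^{n}c_{i}=1,\ \bm{\mu}_{i}\in\R^{q},\ \sigma_{i}>0\right\} ,
\]
where $\psi$ is a continuous PDF on $\R^{q}$. Whenever more accuracy is needed, the construction discards all of its gates and starts again on a finer grid. We ask whether the approximating sequence can instead consist of the truncations of one infinite model, and what this costs.

To be precise, a \emph{soft-max list} is a sequence of affine functions $\ell_{k}(\x)=a_{k}+\bm{b}_{k}^{\top}\x$, $k\in\mathbb{N}$. A \emph{Gaussian list} is a sequence $\ell_{k}(\x)=\log\left[\pi_{k}\phi(\x;\bm{\nu}_{k},\bm{\Sigma}_{k})\right]$, where $\pi_{k}>0$ and $\phi$ is the normal density. A list generates the \emph{nested} models
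\begin{equation}
m_{K}(\y|\x)=\sum_{k=1}^{K}\Gate_{k}^{K}(\x)\,h_{k}(\y),\qquad\Gate_{k}^{K}(\x)=\frac{\exp\ell_{k}(\x)}{\sum_{l=1}^{K}\exp\ell_{l}(\x)},\qquad K\in\mathbb{N}.\label{eq:model}
\end{equation}
Thus $K$ counts gates, and an expert $h_{k}$ may be a mixture, as in the construction just described. We seek error bounds that hold for every $K$.

Earlier work on MoE approximation allows new gates to be chosen for each $K$. This is so for the denseness theorems of \citet{Norets2010} and \citet{Nguyen2016,Nguyen2021}, for the rates of \citet{Zeevi1998}, \citet{Jiang1999} and \citet{Mendes2012}, and for the recent bound of order $K^{-1/d}$ obtained by \citet{He2026} for Lipschitz functions under sparse routing. With that freedom, a grid of $K$ cells gives the rate $K^{-\alpha/d}$ on $\mathcal{F}^{\alpha}$, which is our benchmark. Enlarging an MoE model while freezing its old gates and experts has been studied empirically, in lifelong learning \citep{Chen2023}. We know of no earlier determination of the rates that remain attainable.

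Neighbouring problems suggest opposite answers. Convex combinations with constant weights can be built one term at a time while retaining the standard rates \citep{Jones1992,Barron1993,Li1999}. In discrepancy theory, on the other hand, an infinite sequence in dimension $d$ behaves like a finite point set in dimension $d+1$ \citep{Roth1954}. We show that soft-max gates display both behaviours. Nesting is free up to a critical Lebesgue exponent, and its cost then rises to exactly one dimension in the uniform norm.

Section \ref{sec:main} states our theorems, and Section \ref{sec:lemmas} collects the lemmas on which they rest. The theorems are proved in Section \ref{sec:proofs} and the lemmas in Section \ref{sec:prooflemmas}. Section \ref{sec:summary} discusses the scope of the results.

\section{Main results}\label{sec:main}

For $u\in(0,\infty]$, put $r(u)=1$ when $d=1$. When $d\ge2$, put
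\[
r(u)=\min\left\{ \frac{1}{d},\ \frac{1}{d+1}+\frac{1}{u+d-1}\right\} .
\]
In the latter case, $r(u)=1/d$ exactly when $u\le d^{2}+1$, and $r(\infty)=1/(d+1)$.

\begin{thm}\label{thm:upper}
Let $d\in\mathbb{N}$, $\alpha\in(0,1]$ and $p\in[1,\infty]$. There are a soft-max list and a constant $C$, both depending only on $d$, $\alpha$ and $p$, with the following property. For every compact $\Y$, continuous PDF $\psi$ and $f\in\mathcal{F}$, there is a sequence $\{h_{k}\}_{k\in\mathbb{N}}\subset\mathcal{H}^{\psi}$ for which the models \eqref{eq:model} converge to $f$ uniformly on $\mathbb{Z}$. If $f\in\mathcal{F}^{\alpha}$, then moreover
\[
\norm{f-m_{K}}_{p}\le C\lambda(\Y)^{1/p}K^{-\alpha r(\alpha p)}\qquad\text{for all }K\in\mathbb{N}.
\]
\end{thm}

In Theorem \ref{thm:upper} the gates do not depend on $f$, and the experts are never changed once they have been added. The next result shows that lifting both restrictions does not improve the exponent. By a sub-PDF we mean a nonnegative measurable function whose integral over $\Y$ is at most $1$.

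\begin{thm}\label{thm:lower}
Let $d\ge2$, $\alpha\in(0,1]$ and $\Y=[0,1]^{q}$. There is an $f\in\mathcal{F}^{\alpha}$, with $1/2\le f\le3/2$, such that for every $p\in[1,\infty]$, every soft-max list, and every array of sub-PDFs $\{h_{k}^{K}\}_{k\in[K],K\in\mathbb{N}}$,
\[
\limsup_{K\to\infty}\ K^{\alpha r(\alpha p)}(\log K)^{5}\,\Bigl\Vert f-\sum_{k=1}^{K}\Gate_{k}^{K}h_{k}^{K}\Bigr\Vert_{p}=\infty.
\]
\end{thm}

For example, with two inputs and Lipschitz targets, the optimal exponent is $1/2$ for $p\le5$, and $1/3+1/(p+1)$ for $p\ge5$.

\citet[Lem.~1]{Nguyen2021} showed that soft-max gates coincide with Gaussian gates that share a covariance matrix $\bm{\Sigma}$. The correspondence is $\bm{b}_{k}=\bm{\Sigma}^{-1}\bm{\nu}_{k}$ and $a_{k}=\log\pi_{k}-\bm{\nu}_{k}^{\top}\bm{\Sigma}^{-1}\bm{\nu}_{k}/2$. It acts on each gate separately, so it preserves nesting and gives the following.

\begin{cor}\label{cor:equal}
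Theorems \ref{thm:upper} and \ref{thm:lower} remain true for Gaussian lists in which every $\bm{\Sigma}_{k}$ equals a given matrix $\bm{\Sigma}$.
\end{cor}

Allowing the covariances to differ removes the loss.

\begin{thm}\label{thm:gauss}
For each $d\in\mathbb{N}$, there are a Gaussian list, with each $\bm{\Sigma}_{k}$ a multiple of the identity, and a constant $C$ with the following property. For every $\alpha\in(0,1]$, compact $\Y$, continuous PDF $\psi$ and $f\in\mathcal{F}^{\alpha}$, there is a sequence $\{h_{k}\}_{k\in\mathbb{N}}\subset\mathcal{H}^{\psi}$ such that $\norm{f-m_{K}}_{\infty}\le CK^{-\alpha/d}$ for all $K\in\mathbb{N}$.
\end{thm}

\section{Technical lemmas}\label{sec:lemmas}

From now on, $C$ denotes a positive constant that may change between occurrences. It never depends on $K$, or on the stage of a construction. The experts are supplied by a known result (cf.\ \citealp{NguyenTT2020}, and \citealp[Lem.~4]{Nguyen2021}), whose short proof we recall in Section \ref{sec:prooflemmas}.

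\begin{lem}\label{lem:mix}
Let $g$ be a continuous PDF on the compact set $\Y$, and let $\psi$ be a continuous PDF on $\R^{q}$. For each $\epsilon>0$, there is an $h\in\mathcal{H}^{\psi}$ with $\sup_{\Y}|g-h|\le\epsilon$.
\end{lem}

Given a list and \emph{anchors} $\x_{k}\in\X$, we measure how well the gates locate the input by
\[
Q_{K}(\x)=\sum_{k=1}^{K}\Gate_{k}^{K}(\x)\left(\norm{\x-\x_{k}}+\frac{1}{k}\right).
\]
The term $1/k$ will absorb the error of the $k$th expert.

\begin{lem}\label{lem:construct}
For each $d\in\mathbb{N}$ and $p\in(0,\infty]$, there are a soft-max list and anchors such that $\norm{Q_{K}}_{p}\le CK^{-r(p)}$ and $\norm{Q_{K}}_{\infty}\le CK^{-1/(d+1)}$ for all $K\in\mathbb{N}$.
\end{lem}

The target in Theorem \ref{thm:lower} is built from a Weierstrass-type series. With $\Y=[0,1]^{q}$ and $A_{j}=j^{-2}8^{-\alpha j}$, let
\begin{equation}
\omega(t)=\sum_{j=1}^{\infty}A_{j}e^{2\pi\mathrm{i}8^{j}t},\qquad f(\y|\x)=1+c_{0}\sum_{l=1}^{d}\operatorname{Re}\left[\omega(x_{l})e^{-2\pi\mathrm{i}ly_{1}}\right].\label{eq:target}
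\end{equation}
Since $|e^{\mathrm{i}t}-e^{\mathrm{i}t'}|\le2|t-t'|^{\alpha}$ and $\sum j^{-2}<\infty$, the function $\omega$ is bounded and $\alpha$-H\"older. We fix $c_{0}>0$ so small that $f\in\mathcal{F}^{\alpha}$ and $1/2\le f\le3/2$. This $f$ is approximated poorly on any large convex set on which the logarithm of the soft-max denominator is nearly affine.

\begin{lem}\label{lem:rough}
Let $f$ be given by \eqref{eq:target}, let $p\in[1,\infty]$, and let $m_{K}$ have soft-max gates and sub-PDF experts, where $K$ exceeds a constant depending on $d$ and $\alpha$. Let $\E\subset\X$ be compact and convex, with positive measure and diameter $D\ge1/K$. Suppose that, for some affine function $\ell$ and some $M\in[1,K]$,
\[
0\le\log\sum_{k=1}^{K}\exp\ell_{k}-\ell\le M\quad\text{on }\E.
\]
Then $D^{\alpha}\lambda(\E)^{1/p}\le CM^{\alpha}(\log K)^{3}\norm{f-m_{K}}_{p,\E\times\Y}$, where $C$ depends only on $d$ and $\alpha$.
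\end{lem}

For a soft-max list, define the upper envelope and its convex \emph{cells} by
\[
U_{K}=\max_{k\in[K]}\ell_{k},\qquad\E_{k}^{K}=\left\{ \x\in\X:\ell_{k}(\x)=U_{K}(\x)\right\} .
\]
Cells of distinct affine functions overlap in null sets. In sums over cells, a repeated function is counted once. For almost every $\x$, we may therefore define $D_{K}(\x)$ as the diameter of the cell that contains $\x$. The last lemma is the only part of the lower bound that uses nesting. It says that an envelope whose cells are always small can only grow slowly.

\begin{lem}\label{lem:growth}
Let $d\ge2$, $d^{2}+1<p\le\infty$ and $r=r(p)$. If a soft-max list satisfies $\norm{D_{K}}_{p}\le CK^{-r}/\log K$ for all large $K$, then there is a simplex $\E\subset\X$ of positive measure on which $0\le U_{K}-\ell_{1}\le CK^{r/2}$ for all $K$.
\end{lem}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

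Take the list and anchors of Lemma \ref{lem:construct}, with $\alpha p$ in place of $p$. By Lemma \ref{lem:mix}, choose $h_{k}\in\mathcal{H}^{\psi}$ within $1/k$ of $f(\cdot|\x_{k})$, uniformly on $\Y$. Then
\begin{equation}
\left|f(\y|\x)-m_{K}(\y|\x)\right|\le\sum_{k=1}^{K}\Gate_{k}^{K}(\x)\left(\left|f(\y|\x)-f(\y|\x_{k})\right|+\frac{1}{k}\right).\label{eq:plug}
\end{equation}
Since $f$ is bounded and uniformly continuous, for each $\epsilon>0$ there is a $C_{\epsilon}\ge1$ with $|f(\y|\x)-f(\y|\tilde{\x})|\le\epsilon+C_{\epsilon}\norm{\x-\tilde{\x}}$. Hence \eqref{eq:plug} is at most $\epsilon+C_{\epsilon}\norm{Q_{K}}_{\infty}$, which proves uniform convergence.

If $f\in\mathcal{F}^{\alpha}$, then the bracket in \eqref{eq:plug} is at most $2(\norm{\x-\x_{k}}+1/k)^{\alpha}$. Jensen's inequality gives
\begin{equation}
\left|f(\y|\x)-m_{K}(\y|\x)\right|\le2Q_{K}(\x)^{\alpha}.\label{eq:jensen}
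\end{equation}
Therefore $\norm{f-m_{K}}_{p}\le2\lambda(\Y)^{1/p}\norm{Q_{K}}_{\alpha p}^{\alpha}\le C\lambda(\Y)^{1/p}K^{-\alpha r(\alpha p)}$.

\subsection{Proof of Theorem \ref{thm:lower}}

Let $f$ be given by \eqref{eq:target}. Write $r=r(\alpha p)\le1/2$ and $m_{K}=\sum_{k}\Gate_{k}^{K}h_{k}^{K}$. Suppose, for a contradiction, that
\begin{equation}
\norm{f-m_{K}}_{p}\le CK^{-\alpha r}(\log K)^{-5}\quad\text{for all large }K.\label{eq:contra}
\end{equation}
Lemma \ref{lem:rough} applies to each cell $\E_{k}^{K}$ of positive measure and diameter at least $1/K$, with $\ell=\ell_{k}$ and $M=\log K$. We sum $p$th powers over these cells, or take the maximum if $p=\infty$. Including the remaining cells, we obtain
\[
\norm{D_{K}}_{\alpha p}^{\alpha}=\norm{D_{K}^{\alpha}}_{p}\le C(\log K)^{4}\norm{f-m_{K}}_{p}+K^{-\alpha}\le CK^{-\alpha r}/\log K.
\]
As $\alpha\le1$, it follows that
\begin{equation}
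\norm{D_{K}}_{\alpha p}\le CK^{-r}/\log K\quad\text{for all large }K.\label{eq:smallcells}
\end{equation}

Suppose that $\alpha p\le d^{2}+1$, so that $r=1/d$. The cells of diameter at most $(2K)^{-1/d}$ have total measure at most $1/2$. Hence $D_{K}\ge(2K)^{-1/d}$ on a set of measure at least $1/2$, which contradicts \eqref{eq:smallcells}.

Suppose instead that $\alpha p>d^{2}+1$. By \eqref{eq:smallcells} and Lemma \ref{lem:growth}, there is a fixed simplex $\E$ to which Lemma \ref{lem:rough} applies for all large $K$, with $\ell=\ell_{1}$ and $M=CK^{r/2}+\log K$. This gives
\[
1\le CK^{\alpha r/2}(\log K)^{3}\norm{f-m_{K}}_{p},
\]
which contradicts \eqref{eq:contra}.

\subsection{Proof of Theorem \ref{thm:gauss}}

By \eqref{eq:jensen}, it is enough to find a Gaussian list and anchors with $\norm{Q_{K}}_{\infty}\le CK^{-1/d}$. For any list and any $K_{0}<K$, we have
\begin{equation}
Q_{K}(\x)=W_{K}(\x)\,Q_{K_{0}}(\x)+\sum_{k=K_{0}+1}^{K}\Gate_{k}^{K}(\x)\left(\norm{\x-\x_{k}}+\frac{1}{k}\right),\label{eq:split}
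\end{equation}
where $W_{K}=\sum_{k\le K_{0}}\Gate_{k}^{K}\le1$ is the total weight of the first $K_{0}$ gates.

Start with one standard normal gate, anchored at $\bm{0}$. At stage $t\in\mathbb{N}$, let $K_{0}$ be the current length of the list and put $\delta=2^{-t}$. Take a grid in $\X$, with cardinality of order $\delta^{-d}$, that has a point within $\delta$ of each $\x\in\X$. For each grid point $\bm{\nu}$, append a Gaussian gate with anchor $\bm{\nu}$ and
\[
\ell(\x)=\Lambda\left(4\delta^{2}-\norm{\x-\bm{\nu}}^{2}\right).
\]
As $\Lambda\to\infty$, this gate tends to zero uniformly on $\{\norm{\x-\bm{\nu}}\ge3\delta\}$, for every $K$ in the stage. Also $1/k\le C\delta$ for $k>K_{0}$. So, for large $\Lambda$, the sum in \eqref{eq:split} is at most $C\delta$ throughout the stage.

At the end of the stage, each $\x$ has a new gate with $\ell(\x)\ge3\Lambda\delta^{2}$, so $W_{K}Q_{K_{0}}\le\delta$ if $\Lambda$ is large. Thus $Q_{K}\le C2^{-t}$ at the end of stage $t$. Using this bound for stage $t-1$ in \eqref{eq:split}, we get $Q_{K}\le C2^{-t}$ throughout stage $t$. Since $K\le C2^{td}$ during that stage, the result follows.

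\section{Proofs of lemmas}\label{sec:prooflemmas}

\subsection{Proof of Lemma \ref{lem:mix}}

Extend $g$ to a nonnegative continuous function supported in a small neighbourhood of $\Y$, and normalize it. This gives a compactly supported continuous PDF $\tilde{g}$ on $\R^{q}$ that is within $\epsilon/3$ of $g$ on $\Y$. Put $\psi_{\sigma}=\sigma^{-q}\psi(\cdot/\sigma)$. As $\tilde{g}$ is bounded and uniformly continuous, $\tilde{g}*\psi_{\sigma}$ is uniformly within $\epsilon/3$ of $\tilde{g}$ for small $\sigma$. Finally, partition the support of $\tilde{g}$ into small sets and move the mass of each to one of its points. Since $\psi_{\sigma}$ is uniformly continuous on compact sets, a fine partition yields an $h\in\mathcal{H}^{\psi}$ within $\epsilon/3$ of $\tilde{g}*\psi_{\sigma}$ on $\Y$.

\subsection{Proof of Lemma \ref{lem:construct}}

As $\lambda(\X)=1$, we may assume that $p\ge d^{2}+1$, and that $p=\infty$ when $d=1$. Put $n=d-1$ and write $\x=(\bar{\x},x_{d})$, with $\bar{\x}\in[0,1]^{n}$. When $d=1$, we regard $\R^{0}$ as a single point. Let
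\[
\theta=(d+1)r(p)-1\in[0,1/d],
\]
so that $\theta=(d+1)/(p+n)$ when $d\ge2$.

We start with $\ell_{1}=0$ and $\x_{1}=\bm{0}$, and proceed in stages. Each stage overrides all of the earlier gates by sweeping a paraboloid across $\X$. At stage $t\in\mathbb{N}$, put
\[
\rho=2^{-t},\qquad\delta=\rho^{1+\theta},\qquad J=\lceil\rho^{-n\theta}\rceil,\qquad s=J\rho^{2}.
\]
Since $s\le2\rho^{2-n\theta}$ and $d\theta\le1$, we have
\begin{equation}
s\le2\delta\le2\rho,\qquad\text{and}\qquad s\rho^{n+p}\le2\delta^{p}\quad\text{if }p<\infty.\label{eq:scales}
\end{equation}
We first define auxiliary affine functions, called parents. We then replace each parent by a batch of gates, called its children.

\paragraph{Parents.}
Let $I$ be the least integer such that $\rho^{2}I>d+1$ and $J$ divides $I+1$. A parent is a pair $w=(\z,i)$ with $\z\in\{0,\dots,1/\rho\}^{n}$ and $i\in\{0,\dots,I\}$. The number of parents is of order $\rho^{-(d+1)}$. Define
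\[
L_{\z,i}(\x)=\rho^{2}i-\norm{\bar{\x}-\rho\z}^{2}-\left(d+x_{d}-\norm{\bar{\x}}^{2}\right),\qquad P_{\z,i}=2^{-\lfloor i/J\rfloor}L_{\z,i}.
\]
The quadratic terms cancel, so these functions are affine. On $\X$, we have $L_{\z,i}\le\rho^{2}i-1$ and $P_{\bm{0},I}>0$.

We order the parents by applying the order of \citet{Morton1966} to the vectors
\[
\kappa(\z,i)=(i,z_{1}+i,\dots,z_{n}+i).
\]
This order compares vectors of $d$ nonnegative integers through the integer obtained by interleaving their binary digits. Recursive traversals of sheared space-time grids are familiar from stencil computations \citep{Frigo2005}. We need two properties of the order.
\begin{itemize}
\item[(i)] It is increasing in each coordinate. In particular, $(\z',i-1)$ precedes $(\z,i)$ whenever $\max_{l}|z_{l}'-z_{l}|\le1$.
\item[(ii)] Each finite initial segment of the full lattice is a disjoint union of dyadic cubes, with fewer than $2^{d}$ cubes of each side $2^{j}$, $j\ge0$. This is seen by writing the length of the segment in base $2^{d}$.
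\end{itemize}

Let $\mathbb{S}$ be an initial segment of the parents. Say that $w\in\mathbb{S}$ \emph{leads} at $\x\in\X$ if $P_{w}(\x)\ge0$ and $P_{w}(\x)\ge P_{w'}(\x)$ for all $w'\in\mathbb{S}$. We claim that if $w=(\z,i)$ leads at $\x$, then $\x$ belongs to
\begin{equation}
\mathbb{B}_{w}=\left\{ \x\in\X:|x_{l}-\rho z_{l}|\le\rho\text{ for all }l\in[n],\ 0\le L_{w}(\x)\le2s\right\} .\label{eq:box}
\end{equation}

Indeed, $L_{w}(\x)\ge0$ forces $i\ge1$. Suppose that $|x_{l}-\rho z_{l}|>\rho$, and obtain $\z'$ by moving $z_{l}$ one step towards $x_{l}/\rho$. Then $(\z',i-1)\in\mathbb{S}$ by (i), and
\[
L_{\z',i-1}(\x)-L_{\z,i}(\x)=2\rho|x_{l}-\rho z_{l}|-2\rho^{2}>0.
\]
The factor $2^{-\lfloor i/J\rfloor}$ is nonincreasing in $i$, so $P_{\z',i-1}(\x)>P_{w}(\x)$, which is a contradiction. Next, if $i<J$, then $L_{w}(\x)\le s$. If $i\ge J$, compare $w$ with $(\z,i')\in\mathbb{S}$, where $i'=J\lfloor i/J\rfloor-1\ge i-J$. This gives $L_{w}(\x)\ge2L_{\z,i'}(\x)\ge2(L_{w}(\x)-s)$, so $L_{w}(\x)\le2s$. The claim is proved. Note that $\lambda(\mathbb{B}_{w})\le Cs\rho^{n}$.

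\paragraph{Children.}
Call $w=(\z,i)$ \emph{terminal} if $J$ divides $i+1$. Let $j(w)$ be the largest $j$ such that $2^{j}$ divides some coordinate of $\kappa(w)+(1,\dots,1)$, and put
\[
\epsilon_{w}=\begin{cases}
\delta & \text{if }w\text{ is terminal},\\
\rho\,2^{-j(w)/d} & \text{otherwise}.
\end{cases}
\]
In the cube $\rho\z+[-\rho,\rho]^{n}$, choose at most $C(\rho/\epsilon_{w})^{n}$ points $\bm{c}$ such that each point of the cube is within $\epsilon_{w}$ of one of them. The pairs $(w,\bm{c})$ are the children of $w$. We list the children parent by parent.

There are at most $C\rho^{-(d+1)}/J$ terminal parents, each with at most $C\rho^{-n\theta}\le CJ$ children. For fixed $\z$, each coordinate of $\kappa(\z,i)+(1,\dots,1)$ runs through distinct positive integers not exceeding $C\rho^{-2}$. Thus at most $C2^{-j}\rho^{-(d+1)}$ parents have $j(w)\ge j$. The total number of children is therefore at most
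\begin{equation}
C\rho^{-(d+1)}\Bigl(1+\sum_{j\ge0}2^{-j}2^{jn/d}\Bigr)\le C\rho^{-(d+1)}.\label{eq:count}
\end{equation}

The anchor $\x_{w,\bm{c}}$ is the projection onto $\X$ of the point $(\bm{c},\xi)$ at which $L_{w}$ vanishes. The gradient of $L_{w}$ is $(2\rho\z,-1)$, where $\norm{2\rho\z}\le2\sqrt{n}$. Hence
\begin{equation}
\norm{\x-\x_{w,\bm{c}}}\le C\left(\norm{\bar{\x}-\bm{c}}+s\right)\quad\text{for }\x\in\mathbb{B}_{w}.\label{eq:anchor}
\end{equation}

Let $\mathbb{T}$ be a nonempty initial segment of the children, and let $\mathbb{S}$ be the set of their parents. Say that $(w,\bm{c})\in\mathbb{T}$ leads at $\x$ if $w$ leads at $\x$, and $\bm{c}$ is nearest to $\bar{\x}$ among the children of $w$ in $\mathbb{T}$, with ties allowed. Let $H_{\mathbb{T}}(\x)$ be the largest value of $\norm{\x-\x_{w,\bm{c}}}$ over the children that lead at $\x$, or zero if there are none. We claim that
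\begin{equation}
\sup_{\X}H_{\mathbb{T}}\le C\rho\qquad\text{and}\qquad\norm{H_{\mathbb{T}}}_{p}\le C\delta,\label{eq:hard}
\end{equation}
where the second bound holds at every point if $p=\infty$.

The first bound follows from \eqref{eq:scales}, \eqref{eq:box} and \eqref{eq:anchor}. So does the second when $p=\infty$, because then either $d\ge2$ and $\delta=\rho$, or $d=1$ and $\norm{\bar{\x}-\bm{c}}=0$.

Let $p<\infty$, and let $w^{*}$ be the last parent in $\mathbb{S}$. Its contribution to $H_{\mathbb{T}}$ is at most $C\rho$, and is confined to $\mathbb{B}_{w^{*}}$. Every other $w\in\mathbb{S}$ has all of its children in $\mathbb{T}$, so it contributes at most $C(\epsilon_{w}+\delta)$, and only on $\mathbb{B}_{w}$. For terminal parents, this is at most $C\delta$.

Now let $w=(\z,i)\in\mathbb{S}$ be a nonterminal parent that leads somewhere. Then $(\z,i+1)$ is a parent with $P_{\z,i+1}>P_{\z,i}$ everywhere, so it is not in $\mathbb{S}$. Hence the initial segment of the lattice that ends at $\kappa(w^{*})$ contains $\kappa(w)$, but not $\kappa(w)+(1,\dots,1)$. In the decomposition (ii) of that segment, $\kappa(w)$ must lie on an upper face of its cube. If this cube has side $2^{j}$, then $j(w)\ge j$. The upper faces of the cubes of side $2^{j}$ contain at most $2^{d}d\,2^{jn}$ points in total. Consequently,
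\[
\norm{H_{\mathbb{T}}}_{p}^{p}\le C\delta^{p}+Cs\rho^{n}\rho^{p}\Bigl(1+\sum_{j\ge0}2^{jn}2^{-jp/d}\Bigr)\le C\delta^{p},
\]
by \eqref{eq:scales} and the inequality $p/d>n$. This proves \eqref{eq:hard}.

\paragraph{Gates.}
Let $K_{0}$ be the length of the list before stage $t$. For each child in turn, append the affine function
\[
\ell_{w,\bm{c}}(\x)=\Lambda^{2}P_{w}(\x)+\Lambda\left(2\bm{c}^{\top}\bar{\x}-\norm{\bm{c}}^{2}\right),
\]
with anchor $\x_{w,\bm{c}}$, where $\Lambda$ is to be chosen. Fix $\mathbb{T}$ and put $K=K_{0}+|\mathbb{T}|$. Let $\Lambda\to\infty$ along a sequence, and let $\x^{\Lambda}\to\x$ in $\X$.

If $(w,\bm{c})\in\mathbb{T}$ does not lead at $\x$, then $\ell_{w,\bm{c}}(\x^{\Lambda})-\ell(\x^{\Lambda})\to-\infty$ for some $\ell$ among the first $K$ functions. We can take $\ell=\ell_{1}$ if $P_{w}(\x)<0$, a child of $w'$ if $P_{w'}(\x)>P_{w}(\x)$ for some $w'\in\mathbb{S}$, and a nearer child of $w$ otherwise. The gate of such a child thus tends to zero at $\x^{\Lambda}$, and so
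\[
\limsup_{\Lambda\to\infty}\sum_{k=K_{0}+1}^{K}\Gate_{k}^{K}(\x^{\Lambda})\norm{\x^{\Lambda}-\x_{k}}\le H_{\mathbb{T}}(\x).
\]
Also, $K_{0}\ge\rho^{-(d+1)}/C$, so $1/k\le C\delta$ for $k>K_{0}$. We now use \eqref{eq:hard}, together with the compactness of $\X$ for uniform bounds, and the reverse Fatou lemma when $p<\infty$. For all large $\Lambda$, the sum in \eqref{eq:split} has $\mathcal{L}_{p}$ norm at most $C\delta$ and uniform norm at most $C\rho$. There are finitely many $\mathbb{T}$, so one $\Lambda$ serves for the whole stage. Since $P_{\bm{0},I}>0$ on $\X$, we can also take $\Lambda$ so large that $W_{K}Q_{K_{0}}\le\delta$ at the end of the stage.

By \eqref{eq:split}, at the end of stage $t$ we have
\[
\norm{Q_{K}}_{p}\le C2^{-t(d+1)r(p)}\qquad\text{and}\qquad\norm{Q_{K}}_{\infty}\le C2^{-t},
\]
with $C$ independent of $t$. Inserting the bounds for stage $t-1$ into \eqref{eq:split} shows that the same estimates hold throughout stage $t$, with a larger $C$. During that stage, $K\le C2^{t(d+1)}$ by \eqref{eq:count}. The lemma follows.

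\subsection{Proof of Lemma \ref{lem:rough}}

Subtracting $\ell$ from every $\ell_{k}$ does not change the gates, so assume that $\ell=0$. Let $\x^{0}\pm\bm{e}/2$ be the ends of a diameter of $\E$. After changing the sign of $\bm{e}$ if necessary, some coordinate satisfies $e_{l}\ge D/\sqrt{d}$. Put $\E'=(\E+\x^{0})/2$. Then $\lambda(\E')=2^{-d}\lambda(\E)$, and $\x+t\bm{e}\in\E$ whenever $\x\in\E'$ and $|t|\le1/4$.

Integrating $f-m_{K}$ against $e^{2\pi\mathrm{i}ly_{1}}$ over $\Y$ gives the function
\[
g(\x)=\frac{c_{0}}{2}\omega(x_{l})-v(\x),\qquad v=\sum_{k=1}^{K}\gamma_{k}\Gate_{k}^{K},
\]
where $|\gamma_{k}|\le1$ and $\norm{g}_{p,\E}\le\norm{f-m_{K}}_{p,\E\times\Y}$. We separate its two terms by a finite difference of order $N=\lceil3\log_{2}K\rceil\ge3$.

Fix $\x\in\E'$, and write $G_{k}=\Gate_{k}^{K}(\x)$ and $\beta_{k}=\bm{b}_{k}^{\top}\bm{e}$. The hypothesis, at $\x$ and $\x\pm\bm{e}/4$, gives $\sum_{k}G_{k}e^{\pm\beta_{k}/4}\le e^{M}$. With $R=1/(20M)$, Jensen's inequality yields
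\[
\sum_{k}G_{k}e^{R|\beta_{k}|}\le\left(2e^{M}\right)^{1/(5M)}\le\frac{3}{2}.
\]
Hence $|\sum_{k}G_{k}e^{\beta_{k}\zeta}-1|\le1/2$ for complex $\zeta$ with $|\zeta|\le R$. On this disc, the function
\[
v(\x+\zeta\bm{e})=\frac{\sum_{k}\gamma_{k}G_{k}e^{\beta_{k}\zeta}}{\sum_{k}G_{k}e^{\beta_{k}\zeta}}
\]
is therefore holomorphic and bounded by $3$. By Cauchy's estimate, its $N$th derivative is bounded by $3N!(2/R)^{N}$ on $[0,R/2]$. So its $N$th forward difference at $0$, with any step $0<\tau\le R/(2N)$, has modulus at most $3N!/N^{N}\le3$.

Let $j$ be the least integer with $8^{-j}\le e_{l}R/N$, and take $\tau=8^{-j}/(2e_{l})$. Since $D/M\ge K^{-2}$, we have $1\le j\le C\log K$ and
\begin{equation}
A_{j}\ge\frac{(D/M)^{\alpha}}{C(\log K)^{3}}\ge\frac{1}{CK^{2}(\log K)^{3}}.\label{eq:amp}
\end{equation}
The $N$th difference of $t\mapsto\omega(x_{l}+te_{l})$, with step $\tau$, multiplies the term of index $j'$ by $(e^{\pi\mathrm{i}8^{j'-j}}-1)^{N}$. This factor vanishes for $j'>j$ and has modulus $2^{N}$ for $j'=j$. For $j'=j-i<j$, its modulus is at most $(\pi8^{-i})^{N}\le2^{N}5^{-iN}$. As $A_{j-i}\le32^{i}A_{j}$ and $\sum_{i\ge1}(32/125)^{i}<1/2$, the difference has modulus at least $2^{N-1}A_{j}$.

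Combining the two estimates, for every $\x\in\E'$ we obtain
\[
2^{-N}\sum_{i=0}^{N}\binom{N}{i}\left|g(\x+i\tau\bm{e})\right|\ge\frac{c_{0}A_{j}}{4}-\frac{3}{2^{N}}\ge\frac{c_{0}A_{j}}{8}.
\]
The last step holds for large $K$, by \eqref{eq:amp} and $2^{-N}\le K^{-3}$. All of the points $\x+i\tau\bm{e}$ lie in $\E$. Taking $\mathcal{L}_{p}$ norms over $\E'$ thus gives $\norm{g}_{p,\E}\ge c_{0}A_{j}\lambda(\E')^{1/p}/8$, and \eqref{eq:amp} finishes the proof.

\subsection{Proof of Lemma \ref{lem:growth}}

Subtract $\ell_{1}$ from the whole list, so that $U_{K}\ge0$. We replace the sublevel sets of $U_{K}$ by their inner parallel bodies, which is a standard device of convex geometry (cf.\ \citealp{McMullen1974}). On $\X'=[1/4,3/4]^{d}$, put
\[
V_{K}(\x)=\max_{\norm{\bm{u}-\x}\le1/4}U_{K}(\bm{u})=\max_{k\in[K]}\ell_{k}^{+}(\x),\qquad\ell_{k}^{+}=\ell_{k}+\norm{\bm{b}_{k}}/4.
\]
The cells of $V_{K}$ are $\mathbb{F}_{k}^{K}=\{\x\in\X':\ell_{k}^{+}(\x)=V_{K}(\x)\}$. Let $\bm{e}_{k}$ be a unit vector with $\bm{b}_{k}=\norm{\bm{b}_{k}}\bm{e}_{k}$. For $\x\in\mathbb{F}_{k}^{K}$, we have $\ell_{k}(\x+\bm{e}_{k}/4)=V_{K}(\x)\ge U_{K}(\x+\bm{e}_{k}/4)$. Thus
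\begin{equation}
\mathbb{F}_{k}^{K}+\bm{e}_{k}/4\subset\E_{k}^{K}.\label{eq:translate}
\end{equation}

\paragraph{The effect of one gate.}
For $k\ge2$, let $\mathbb{A}_{k}=\{\x\in\X':V_{k}(\x)>V_{k-1}(\x)\}\subset\mathbb{F}_{k}^{k}$. We consider only those $k$ for which this relatively open set is nonempty. Put $v_{k}=\lambda(\mathbb{A}_{k})>0$ and $\Delta_{k}=\operatorname{diam}\E_{k}^{k}$. By \eqref{eq:translate},
\begin{equation}
\operatorname{diam}\mathbb{A}_{k}\le\Delta_{k}\qquad\text{and}\qquad\Delta_{k}v_{k}^{1/p}\le\norm{D_{k}}_{p}.\label{eq:onecell}
\end{equation}
We claim that, if $\Delta_{k}<1/2$, then $\bm{b}_{k}\ne\bm{0}$ and
\begin{equation}
V_{k}-V_{k-1}\le\norm{\bm{b}_{k}}\Delta_{k}^{2}\quad\text{on }\mathbb{A}_{k}.\label{eq:flat}
\end{equation}

Let $\x\in\mathbb{A}_{k}$. On the ball of radius $1/4$ about $\x$, we have $U_{k-1}\le V_{k-1}(\x)$. So the part of this ball where $\ell_{k}\ge V_{k-1}(\x)$ lies in $\E_{k}^{k}$. Since $d\ge2$ and $\Delta_{k}<1/2$, this part contains no half-ball. Hence $\bm{b}_{k}\ne\bm{0}$, and the part is a cap of height
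\[
\tau=\left(V_{k}(\x)-V_{k-1}(\x)\right)/\norm{\bm{b}_{k}}<1/4.
\]
The base of the cap has squared diameter $4\tau(1/2-\tau)\ge\tau$. So $\tau\le\Delta_{k}^{2}$, which is \eqref{eq:flat}.

\paragraph{The effect of doubling the list.}
Let $N=2^{j}$, with $j$ large. By hypothesis, $\norm{D_{k}}_{p}\le\eta$ for $N\le k\le2N$, where $\eta=CN^{-r}/j$. Put $s=j^{-2}N^{r(d-1)-1}<1$. Let $\mathbb{W}$ be the set of $\x\in\X'$ such that the closed ball of radius $s$ about $\x$ lies in a single cell of $V_{2N}$.

In a convex set of diameter at most $T$, the points within $s$ of the boundary have measure at most $CsT^{d-1}$. We apply this to the cells of $V_{2N}$ of diameter at most $N^{-r}$. By \eqref{eq:translate}, the other cells have total measure at most $\lambda\{D_{2N}>N^{-r}\}$. This is at most $Cj^{-p}$ if $p<\infty$, and is zero if $p=\infty$. Therefore
\begin{equation}
\lambda(\X'\setminus\mathbb{W})\le CsN^{1-r(d-1)}+Cj^{-2}\le Cj^{-2}.\label{eq:bad}
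\end{equation}

For $N<k\le2N$, define
\[
\Gamma_{k}=\int_{\mathbb{W}\cap\mathbb{A}_{k}}\frac{V_{k}-V_{k-1}}{V_{2N}}\,\mathrm{d}\lambda.
\]
Suppose that $\Delta_{k}<1/2$, and let $\x\in\mathbb{W}\cap\mathbb{A}_{k}$. Put $t(\x)=\ell_{k}^{+}(\x)/\norm{\bm{b}_{k}}$, which is positive because $\ell_{k}^{+}(\x)>V_{k-1}(\x)\ge0$. The function $V_{2N}$ is affine and nonnegative on the ball of radius $s$ about $\x$, so
\[
\norm{\bm{b}_{k}}(t(\x)+s)=\ell_{k}^{+}(\x+s\bm{e}_{k})\le V_{2N}(\x+s\bm{e}_{k})\le2V_{2N}(\x).
\]
By \eqref{eq:flat}, the integrand of $\Gamma_{k}$ is at most $2\Delta_{k}^{2}/(t(\x)+s)$. The affine function $t$ has unit gradient. Its level sets cut $\mathbb{A}_{k}$ in slices of $(d-1)$-dimensional measure at most $\Delta_{k}^{d-1}$, and these measures integrate to $v_{k}$. Since $1/(t+s)$ is decreasing,
\begin{equation}
\Gamma_{k}\le2\Delta_{k}^{d+1}\int_{0}^{v_{k}/\Delta_{k}^{d-1}}\frac{\mathrm{d}t}{t+s}=2\Delta_{k}^{d+1}\log\left(1+\frac{v_{k}}{s\Delta_{k}^{d-1}}\right).\label{eq:progress}
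\end{equation}

First let $p<\infty$, and put $\theta=(d+1)/(p+d-1)\in(0,1)$. We use $\log(1+u)\le u^{\theta}/\theta$, the identity $d+1-(d-1)\theta=p\theta$, and \eqref{eq:onecell}. They give
\[
\Gamma_{k}\le C\left(v_{k}\Delta_{k}^{p}/s\right)^{\theta}\le C\left(\eta^{p}/s\right)^{\theta}.
\]
The final bound also holds when $\Delta_{k}\ge1/2$, because then $\Gamma_{k}\le v_{k}\le(2\eta)^{p}$. Since $r(d+1)=1+\theta$,
\[
\sum_{k=N+1}^{2N}\Gamma_{k}\le Cj^{-(p-2)\theta}N^{1+\theta-r(d+1)}=Cj^{-(p-2)\theta}\le Cj^{-3/2}.
\]
For the last step, note that $p>d^{2}+1\ge d+3$, so that $(p-2)\theta\ge(d+1)/2\ge3/2$.

If $p=\infty$, then $\Delta_{k}\le\eta<1/2$ and $v_{k}\le\Delta_{k}^{d}$. In this case, \eqref{eq:progress} gives
\[
\sum_{k=N+1}^{2N}\Gamma_{k}\le2N\eta^{d+1}\log(1+\eta/s)\le Cj^{-d}\le Cj^{-3/2}.
\]

The sum of the $\Gamma_{k}$ telescopes to the integral of $1-V_{N}/V_{2N}$ over $\mathbb{W}\cap\{V_{2N}>0\}$. By Markov's inequality and \eqref{eq:bad}, in both cases we have
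\[
\lambda\left\{ \x\in\X':V_{2^{j+1}}(\x)>2^{r/2}V_{2^{j}}(\x)\right\} \le Cj^{-3/2}.
\]

\paragraph{Conclusion.}
These measures are summable in $j$. By the Borel--Cantelli lemma and the monotonicity of $V_{K}$ in $K$, we have $V_{K}(\x)=O(K^{r/2})$ for almost every $\x\in\X'$. Choose $d+1$ affinely independent points with this property, and let $\E$ be their convex hull. As $V_{K}$ is convex, $0\le U_{K}\le V_{K}\le CK^{r/2}$ on $\E$.

\section{Summary and conclusions}\label{sec:summary}

The approximating sequences of \citet{Nguyen2021} can be replaced by the truncations of one infinite model, whose gates are chosen before the target. The convergence is then uniform in every input dimension (Theorem \ref{thm:upper}). For $\alpha$-H\"older targets and $d\ge2$, the best exponent for such a sequence of soft-max models is $\alpha r(\alpha p)$ (Theorems \ref{thm:upper} and \ref{thm:lower}). It falls below the benchmark $\alpha/d$ exactly when $p>(d^{2}+1)/\alpha$. Gaussian gates suffer the same loss if they share a covariance matrix, and no loss if their covariances may differ (Corollary \ref{cor:equal} and Theorem \ref{thm:gauss}).

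The cause of the loss is visible in \eqref{eq:flat}. A rough target forces the envelope of the affine functions to grow, so its level sets must keep moving across the domain. A new gate whose cell has diameter $\rho$ advances a smoothed level set by a distance of order at most $\rho^{2}$, over an area of order $\rho^{d-1}$. One crossing therefore takes of order $\rho^{-(d+1)}$ gates. A new Gaussian gate, in contrast, can take over a small ball anywhere in the domain.

Theorem \ref{thm:lower} depends on the old gating parameters being fully frozen, and on accuracy being required at every step. Let the $\x_{k}$ enumerate successively finer dyadic grids, take $h_{k}=f(\cdot|\x_{k})$, and consider the functions $\Lambda(d+1+2\x_{k}^{\top}\x-\norm{\x_{k}}^{2})$. If the common factor $\Lambda$ may be retuned for each $K$, then the gates can be concentrated on nearby anchors, and the uniform error is $O(K^{-\alpha/d})$. If instead each grid receives its own fixed and sufficiently large $\Lambda$, then the list is nested, and the same bound holds whenever a grid has just been completed. In particular, above the critical exponent, the upper limit in Theorem \ref{thm:lower} cannot be replaced by a lower limit.

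We have not tried to optimize the power of the logarithm in Theorem \ref{thm:lower}. We have also counted gates only, and have not bounded the number of location-scale components inside each expert. The sharp rates under that count, and those for smoothness $\alpha>1$, are not determined here.

\section*{List of abbreviations}

\begin{description}
\item[MoE] Mixture of experts
\item[PDF] Probability density function
\end{description}

\end{document}
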